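# What Is Feature Learning Worth at Inference Time? Tight Trade-offs between Labels and Samples for Linear Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In inference-time alignment, a reward model trained on $n$ labels selects one of $N$ candidate responses. Nishikawa & Suzuki (2026a) proved that neural networks outperform linear reward estimators on a regularized objective. We study this comparison for the regret, and find that the advantage of feature learning is a saving of inference-time compute. On every equicontinuous reward class, linear estimators with Best-of-$N$ sampling approach the minimax regret as $N\to\infty$. We then determine the regret as a function of both $n$ and $N$, up to logarithmic factors, for three kinds of features. The spatial inhomogeneity of Besov rewards costs linear estimators no additional candidates. A hidden direction costs polynomially many, and the trade-off depends on $nN$. A hidden nonparametric attribute costs $\exp(n^{\Omega(1)})$, and the trade-off depends on $n\log N$, with a restriction on the range of $N$ in high dimensions. The lower bounds follow from a log-concavity principle that covers Best-of-$N$, KL-regularized and $\chi^2$-regularized selection.

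## 1. Introduction

Inference-time alignment improves a language model by sampling several responses and choosing among them with a learned reward model. It consumes two resources: labels for training and samples at inference. The theory of Best-of-$N$ (BoN) and its regularized variants usually starts from a reward model of given accuracy (Huang et al., 2025; Sriraman & Block, 2026).

Nishikawa & Suzuki (2026a) asked how *feature learning* in the reward model helps to produce good responses. For rewards in a Besov space, they showed that neural networks (NNs) outperform *linear estimators*, a family that contains kernel ridge regression and nearest neighbors. Their separation concerns a $\chi^2$-regularized objective with a fixed coefficient, which behaves like an $L^2$ estimation error. For the *regret*, which is the goal of alignment, they give upper bounds for NNs and no lower bound for linear estimators.

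Such a lower bound faces an obstacle. Selecting the best of $N$ linear scores is a nonlinear operation, so the selection step may itself learn features. We therefore ask:

> *Can inference-time compute replace feature learning, and at what exchange rate?*

Our contributions are as follows.

1. **Compute can replace feature learning.** With enough candidates, linear estimators approach the minimax regret on every equicontinuous class (Theorem 3). On the Besov class of Nishikawa & Suzuki (2026a), a fixed-bandwidth estimator is optimal for every $N$ (Theorem 4). Thus their separation does not carry over to the regret.

2. **A lower bound principle for the regret.** With a linear estimator and a standard selection rule, the probability of returning a given candidate is log-concave in the true reward. This gives lower bounds for all linear estimators, with no consistency or stability conditions (Theorem 6).

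3. **Tight exchange rates.** We obtain matching bounds in $(n,N)$ for a hidden direction and for a hidden attribute (Theorems 7 and 8). As a consequence, on two-tower rewards, least-squares ReLU networks with $N\le n$ achieve polynomially smaller regret than every linear estimator with $N\le\exp(n^c)$ (Corollary 9).

The table lists the number of candidates used to reach the minimax regret, omitting logarithms.

| Hidden feature | With feature learning (sufficient) | Linear (necessary and sufficient) |
|---|---|---|
| Location of irregularities | $N_0=\mathrm{poly}(n)$ | $N_0$ |
| Direction in $\mathbb R^{d_Y}$ | $N_0=\mathrm{poly}(n)$ | $N_0^{d_Y}$ |
| Nonparametric attribute | $\mathrm{poly}(n)$ | $\exp(n^{\Theta(1)})$ |

### 1.1. Other Related Works

**Lower bounds for linear estimators.** Linear estimators are suboptimal for regression on many classes (Donoho & Johnstone, 1998; Suzuki, 2019; Suzuki & Nitanda, 2021). A common argument replaces the class by its convex hull (Hayakawa & Suzuki, 2020). It requires a convex risk, and the regret of BoN is not convex in the reward. To our knowledge, the trade-off between $n$ and $N$ for linear estimators has not been determined before.

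**Maximizing learned rewards.** Singh (2021) showed that spatial adaptivity does not improve worst-case optimization over Besov balls. Theorem 4 reaches the same conclusion with prompts and a volume condition. Wang et al. (2018), Kim et al. (2026) and Nishikawa & Suzuki (2026b) quantify the benefit of adaptive data collection. We keep the data fixed and vary the inference budget.

**Borrowed tools.** Our upper bounds make BoN carry out empirical welfare maximization (Kitagawa & Tetenov, 2018). For directions, this is a scan over thin regions in the spirit of Arias-Castro et al. (2005). Our lower bound combines the theorem of Prékopa (1973) with the classical bound on Gaussian barycenters. Lemma 12 is a restricted-isometry-type estimate (Rudelson & Vershynin, 2008), proved by the sampling argument of Schapire et al. (1998).

### 1.2. Notations

Prompts lie in $\Omega_X=[0,1]^{d_X}$ and responses in $\Omega_Y=[0,1]^{d_Y}$, where $d_X,d_Y\ge1$. We put $d=d_X+d_Y$ and $\Omega=\Omega_X\times\Omega_Y$, and write $\lambda$ for volume. For $1/h\in\mathbb N$, an *$h$-cell* is a cube of the regular grid with side $h$.

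The relations $\lesssim$ and $\simeq$ hide constants independent of $n$, $N$ and the reward. The relation $\approx$ and the symbol $\widetilde O$ also hide powers of $\log n$, but never of $\log N$. Except in Theorems 3 and 6, $n$ is sufficiently large.

## 2. Problem Setting

### 2.1. Inference-time Alignment with a Sampling Budget

We take the prompt distribution and the base policy $\pi_{\rm ref}$ to be uniform. The true reward $r^\circ:\Omega\to[-1,1]$ is continuous, and $r^*(x):=\max_y r^\circ(x,y)$. The *design* $z^n$ consists of i.i.d. uniform points $z_i=(x_i,y_i)$, with labels
$$r_i^\dagger=r^\circ(z_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),\quad\sigma>0 .$$
An algorithm maps the data and a new prompt $x$ to a response $\widehat y$. Its regret is $\mathbb E[r^*(x)-r^\circ(x,\widehat y)]$, with the expectation over all randomness. Let $\mathcal R^*(n;\mathcal F)$ be the minimax regret over a class $\mathcal F$ among *all* algorithms.

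An *$N$-sample procedure* draws candidates $y^{(1)},\dots,y^{(N)}\sim\pi_{\rm ref}$ and computes scores $v_l=\widehat r(x,y^{(l)})$. It returns $y^{(l)}$ with probability $q_l(v)$.

### 2.2. Linear Estimators and Selection Rules

**Definition 1** (Linear estimator). A linear estimator has the form
$$\widehat r(x,y)=\varphi_0(x,y,\omega;z^n)+\sum_{i=1}^n r_i^\dagger\,\varphi_i(x,y,\omega;z^n),$$
where $\omega$ is an independent random seed, drawn anew for each candidate.

Nishikawa & Suzuki (2026a) use neither the offset $\varphi_0$ nor the seed. Allowing them strengthens our lower bounds. Among our upper bounds, only Theorem 3 uses the offset.

The seed can be removed. Keep the first $J$ binary digits of $y$ and split the remaining digits into two streams. One stream completes a point $\widetilde y$, and the other serves as $\omega$. Scoring $\widetilde y$ in place of $y$ changes the regret on an equicontinuous class by an amount that vanishes as $J\to\infty$.

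**Definition 2** (Log-concave rule). A selection rule is log-concave if every $q_l$ is a log-concave function of $v$. It may also depend on the prompt, candidates, seeds and design.

The standard rules have this property.

- **BoN.** With ties resolved by the smallest index, $q_l$ is the indicator of a convex set.
- **KL regularization.** Here $q_l=e^{v_l/\mu}/\sum_k e^{v_k/\mu}$, and log-sum-exp is convex.
- **$\chi^2$ regularization.** This rule underlies Inference-time Pessimism (Huang et al., 2025). Here $q_l=(v_l-\nu(v))_+/(\mu N)$, where $\nu(v)=\max_{S\ne\emptyset}(\sum_{k\in S}v_k-\mu N)/|S|$ is convex.

Let $\mathcal R_{\rm lin}(n,N;\mathcal F)$ be the minimax regret among linear estimators with log-concave rules. It is nonincreasing in $N$, since a rule may ignore candidates. All our upper bounds use BoN.

Some restriction on the rule is necessary. Otherwise the scores could list the labels, and the rule could train a network on them.

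### 2.3. Besov Rewards

Let $\|f\|_{(\infty,p)}$ be the $L^p(\Omega_Y)$ norm of $\sup_x|f(x,\cdot)|$. Put $\kappa=\lfloor s\rfloor+1$ and $w(f,t)=\sup_{\|e\|_2\le t}\|\Delta_e^\kappa f\|_{(\infty,p)}$, where $\Delta_e^\kappa$ is the $\kappa$-th difference inside $\Omega$. The Besov norm of Nishikawa & Suzuki (2026a) is
$$\|f\|_{(\infty,p)}+\|t^{-s}w(f,t)\|_{L^q(\mathrm dt/t)} .$$
Let $S_t(x)=\{y:r^*(x)-r^\circ(x,y)\le t\}$ and fix $c_0\in(0,1/2]$. Following their Assumption 5, we impose
$$\lambda(S_t(x))\ge c_0t^\gamma\qquad\text{for all }x\in\Omega_X,\ t\in(0,1].\tag{1}$$
We write $\mathcal B^{s,\gamma}_{p,q}$ for the rewards that have norm at most one and satisfy (1).

## 3. Inference-time Compute Can Replace Feature Learning

We first show that no gap in regret survives an unlimited sampling budget.

**Theorem 3.** *For every equicontinuous reward class $\mathcal F$ and every $n$,*
$$\lim_{N\to\infty}\mathcal R_{\rm lin}(n,N;\mathcal F)=\mathcal R^*(n;\mathcal F).$$

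Hence a separation in regret must depend on $N$. On the Besov class, there is no polynomial separation for any $N$.

**Theorem 4.** *Let $p,q\in[1,\infty]$, $s>d_Y/p$ and $0<\gamma<d_Y/(s-d_Y/p)$. Put $\widetilde s=s/(1+\gamma/p)$. On $\mathcal B^{s,\gamma}_{p,q}$,*
$$\mathcal R^*\approx n^{-\frac{\widetilde s}{2\widetilde s+d}},\qquad \mathcal R_{\rm lin}\approx n^{-\frac{\widetilde s}{2\widetilde s+d}}+N^{-1/\gamma}.$$
*Every $N$-sample procedure, linear or not, has worst-case regret $\gtrsim N^{-1/\gamma}$.*

**Remark.** The estimator is a piecewise polynomial projection with no seed or offset. For $s>d/p$, its exponent exceeds the exponent $\frac{s}{2s+d}\cdot\frac2{2+\gamma}$ proved for NNs in Theorem 6 of Nishikawa & Suzuki (2026a). Its bias is large only on a small set, which few candidates hit.

The next lemma describes how additional candidates can be spent on features. Each candidate is scored by the estimated value of a randomly guessed policy, so that BoN searches over policies.

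**Lemma 5.** *Let $I\subseteq\Omega_X$ have positive volume. Let $\{\pi_\omega\}_{\omega\in\mathcal W}$ be a finite family of policies whose uniform average is $\pi_{\rm ref}(\cdot\mid x)$ for every $x\in I$. Let $V(\omega)$ be the mean reward of $\pi_\omega$ for $x$ uniform on $I$. Suppose that a fraction at least $\alpha$ of the policies have regret $\lesssim\epsilon$ on $I$. Suppose also that known functions $k_\omega$ satisfy*
$$\|k_\omega\|_1\lesssim1,\qquad\|k_\omega\|_\infty\le W,\qquad\Big|\int k_\omega r^\circ-V(\omega)\Big|\lesssim\epsilon .$$

*(i) A linear estimator with BoN and $N=\lceil\alpha^{-1}\log n\rceil$ has regret $\lesssim\epsilon+\sqrt{W\log(2N)/n}+1/n$ on $I$.*

*(ii) If each $\pi_\omega(\cdot\mid x)$ is uniform on a set of volume at least $(\log n)/N$, a nonlinear estimator with BoN has regret $\lesssim\epsilon+\sqrt{W\log(2|\mathcal W|)/n}+1/n$ on $I$.*

In (ii) the search is performed once during training. In (i) it is repeated for every prompt. The proofs for this section are in Appendix B.

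## 4. Lower Bound for Linear Estimators

Let $r^\circ$ be drawn from a prior. Put $\theta=(r^\circ(z_i)/\sigma)_{i\le n}$ and $\Lambda=\log(20N)$. We call a design *blind* if, for every $w\in\mathbb R^n$ with $\|w\|_2^2\le8\Lambda$, there is an event $E_w$ of the prior such that
$$\mathbb P(E_w^c)\le\frac1{20N},\qquad\mathbb E\big[\mathbb 1_{E_w}e^{\langle w,\theta\rangle}\big]\le\frac54 .\tag{2}$$
This condition involves only one-dimensional projections of the prior. It can hold even when the labels suffice to recover $r^\circ$.

**Theorem 6.** *Suppose that the prior satisfies $\mathbb P(r^\circ(x,y)>0)\le1/2$ for all $(x,y)$. Then, on every blind design and for every prompt $x$, every linear estimator with a log-concave rule satisfies*
$$\mathbb P\big(r^\circ(x,\widehat y)>0\big)\le10/11 .$$

**Proof sketch.** Let $P_l(\theta)$ be the probability of returning candidate $l$. It is a Gaussian smoothing of a log-concave function, so it is log-concave. The tangent bound at zero gives
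$$P_l(\theta)\le P_l(0)\,e^{\langle m_l,\theta\rangle},\qquad\|m_l\|_2^2\le2\log(1/P_l(0)).\tag{3}$$
Thus a single linear functional controls how much each candidate can gain, however the scores are correlated. Condition (2) bounds the total gain. Appendix C contains the full proof and its extension to the exact regularized policies on $\Omega_Y$.

## 5. The Price of Feature Learning

### 5.1. A Hidden Direction

Let $d_Y\ge2$ and $0<s\le1$, and write $y=(y_1,y')$. The class $\mathcal F_{\rm dir}$ consists of the rewards
$$r^\circ(x,y)=g(x,\,y_1+u^\top y'),\qquad u\in[0,1]^{d_Y-1},$$
where $|g|\le1$ and $|g(z)-g(z')|\le\|z-z'\|_\infty^s$. We take $g$ to be 1-periodic in its last argument to avoid boundary effects.

**Theorem 7.** *On $\mathcal F_{\rm dir}$, we have $\mathcal R^*\approx n^{-s/(2s+d_X+1)}$ and, for all $N$,*
$$\mathcal R_{\rm lin}\approx\mathcal R^*+N^{-s}+(nN)^{-\frac{s}{2s+d+1}} .$$
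*A nonlinear estimator with BoN attains regret $\widetilde O(\mathcal R^*)$ with $N=\widetilde O(n^{1/(2s+d_X+1)})$.*

When the last term dominates, doubling the candidates is worth as much as doubling the labels. The regret moves from the $d$-dimensional rate to the $(d_X+1)$-dimensional rate, which it reaches at $N\approx n^{d_Y/(2s+d_X+1)}$.

### 5.2. A Hidden Attribute

Let $s>0$ and $0<\gamma<d_Y/s$. The class $\mathcal F_{\rm att}$ consists of the rewards in $\mathcal B^{s,\gamma}_{\infty,\infty}$ of the form
$$r^\circ(x,y)=g(x,\psi(y)),$$
where $\psi$ is an arbitrary real function and each $g(x,\cdot)$ is nondecreasing or nonincreasing. For example, $\psi$ may measure the level of detail of a response, and each prompt may call for more or less of it.

**Theorem 8.** *On $\mathcal F_{\rm att}$,*
$$\mathcal R^*\approx n^{-\frac{s}{2s+d_Y}}+n^{-\frac{s}{(2+\gamma)s+d_X}},\qquad \mathcal R_{\rm lin}\approx\mathcal R^*+N^{-1/\gamma}+(n\log 2N)^{-\frac{s}{2s+d}} .$$
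*The upper bound on $\mathcal R_{\rm lin}$ holds for all $N$. The lower bound holds for $\log N\le n^{2s/d}$, and for all $N$ if $d_X\le2s$ or $d_Y\le(2+\gamma)s$. A nonlinear estimator with BoN attains regret $\widetilde O(\mathcal R^*)$ with $N=\mathrm{poly}(n)$.*

Here the candidates multiply the effective number of labels by only $\log N$. Since $\mathcal R^*$ is polynomially smaller than $n^{-s/(2s+d)}$, linear estimators need $\exp(n^{\Omega(1)})$ candidates in every dimension.

### 5.3. Superiority of Neural Networks in Regret

Let $\mathcal F_{\rm tow}$ consist of the two-tower rewards $g(\phi(x),\psi(y))$ that satisfy (1). The towers $\phi,\psi$ lie in unit Hölder balls of order $s$. The head $g:[-1,1]^2\to[-1,1]$ is 1-Lipschitz in each argument.

**Corollary 9.** *Let $d_X=d_Y\ge2s$ and $0<\gamma<2d/(4s+d)$. On $\mathcal F_{\rm tow}$, a least-squares ReLU network with BoN and some $N\le n$ has regret*
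$$\widetilde O\big(n^{-\frac{4s}{(4s+d)(2+\gamma)}}\big).$$
*There is $c>0$ such that $\mathcal R_{\rm lin}$ exceeds this bound by a factor of at least $n^c$ for all $N\le\exp(n^c)$.*

The proofs for this section are in Appendix D.

## 6. Conclusion

For the regret of inference-time alignment, feature learning and sampling are substitutes. The exchange rate depends on the feature: it is trivial for spatial inhomogeneity, polynomial for a direction, and exponential for a nonparametric attribute. Log-concavity of the selection probability provides lower bounds where the convex hull argument does not apply.

**Limitations and future work.** We treat a single round of data from the base policy. With multi-step updates, the design depends on the labels and Theorem 6 does not apply. Theorem 7 is limited to one direction and $s\le1$. In high dimensions, Theorem 8 leaves the exact trade-off open for $\log N>n^{2s/d}$.

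# A. Auxiliary Results

## A.1. Standard Estimates

**Approximation.** Let $\Pi_h$ be the orthogonal projection onto functions that are polynomials of coordinate degree at most $\lfloor s\rfloor$ on each $h$-cell of $\Omega$. Its kernel satisfies $|\Pi_h(z,z')|\lesssim h^{-d}$ and vanishes unless $z$ and $z'$ share a cell. Since $\|\cdot\|_{L^p(\Omega)}\le\|\cdot\|_{(\infty,p)}$, Whitney's estimate (DeVore & Popov, 1988) gives
$$\|r^\circ-\Pi_hr^\circ\|_{L^p(\Omega)}\lesssim h^s\qquad(r^\circ\in\mathcal B^{s,\gamma}_{p,q}).\tag{4}$$

**Weighted averages.** Suppose that $\|k_l\|_1\lesssim1$ and $\|k_l\|_\infty\le W$ for $l\le M$. Then $\mathbb E|k_l(z_1)r_1^\dagger|^j\le j!\,C^jW^{j-1}$, and Bernstein's maximal inequality gives
$$\mathbb E\max_{l\le M}\Big|\frac1n\sum_ik_l(z_i)r_i^\dagger-\int k_lr^\circ\Big|\lesssim\sqrt{\frac{W\log2M}n}+\frac{W\log 2M}n .\tag{5}$$
The regret is at most 2, so we drop the last term in regret bounds.

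**Counts.** A binomial variable $B$ satisfies $\mathbb Ee^B\le e^{2\mathbb EB}$, so $\mathbb P(B>2\mathbb EB+t)\le e^{-t}$. If $B_1,\dots,B_M$ count the design points in sets of volume at most $\rho$, the same moment bound gives
$$\mathbb E\max_kB_k\le2n\rho+\log M.\tag{6}$$

**Best-of-$N$.** Under (1), all candidates miss $S_t(x)$ with probability at most $e^{-c_0Nt^\gamma}$ for $t\le1$. Integrating over $t$, the regret of BoN is at most
$$CN^{-1/\gamma}+2\,\mathbb E\max_l|\widehat r-r^\circ|(x,y^{(l)}).\tag{7}$$

## A.2. Hard Rewards

Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on the concentric cube of side $1/2$. Rescale it to obtain $\beta_a(x)$ on the $a$-th $h$-cell of $\Omega_X$ and $\beta'_j(y)$ on the $j$-th $h$-cell of $\Omega_Y$. Call $x$ *central* if some $\beta_a(x)=1$. Central prompts have volume at least $2^{-d_X}$.

For signs $\varsigma_{aj}$, define
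$$f_{aj}(x,y)=\epsilon\,\beta_a(x)\big(\beta'_{2j-1}(y)-\beta'_{2j}(y)\big),\qquad r_\varsigma=\sum_a\sum_{j=1}^k\varsigma_{aj}f_{aj}.\tag{8}$$
Every such reward has $r^*(x)=\epsilon$ at central prompts.

**Lemma 10.** *Under the conditions of Theorem 4, for all small $\epsilon$ there are $h\simeq\epsilon^{1/\widetilde s}$ and $k\simeq\epsilon^\gamma h^{-d_Y}$ such that every $r_\varsigma$ lies in $\mathcal B^{s,\gamma}_{p,q}$.*

*Proof.* Take $1/h=\lfloor c\,\epsilon^{-1/\widetilde s}\rfloor$ and $k=\lceil c_0\epsilon^\gamma(2/h)^{d_Y}\rceil$. The condition on $\gamma$ is equivalent to $\gamma<d_Y/\widetilde s$. Hence, for small $\epsilon$, the $2k$ response cells fit in $\Omega_Y$ and have total volume at most $2^{d_Y+1}\epsilon^\gamma$.

We have $|\Delta^\kappa_er_\varsigma|\lesssim\epsilon\min\{1,(\|e\|_2/h)^\kappa\}$. This difference vanishes unless $y$ lies in one of $\kappa+1$ translates of those cells. The Besov norm is therefore $\lesssim\epsilon^{1+\gamma/p}h^{-s}\le c^s$, which is at most one for small $c$.

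For $t\le\epsilon$, the set $S_t(x)$ contains $k$ plateaus of total volume at least $c_0\epsilon^\gamma$. For $t>\epsilon$, it contains $\{y:r_\varsigma(x,y)\ge0\}$, which has volume at least $1/2$. This proves (1). ∎

**Lemma 11.** *Let $f_1,\dots,f_M$ have disjoint supports of volume at most $\rho$, with $|f_k|\le\epsilon$. Let $r^\circ=\sum_k\varsigma_kf_k$ with independent uniform signs. If $\epsilon^2(n\rho+\log2M)\log2M$ is at most a small constant, then every algorithm satisfies $\mathbb E\,r^\circ(x,\widehat y)\le\epsilon/2$ at every prompt.*

*Proof.* Put $\tau_k^2=\sigma^{-2}\sum_if_k(z_i)^2$. The posterior mean of $\varsigma_k$ is $\tanh U_k$, where
$$U_k=\sigma^{-2}\sum_if_k(z_i)r_i^\dagger=\varsigma_k\tau_k^2+\tau_kG_k$$
and $G_k$ is standard normal given the design. Thus $\mathbb E\,r^\circ(x,\widehat y)\le\epsilon\,\mathbb E\max_k|U_k|$.

By (6), $\tau^2:=\mathbb E\max_k\tau_k^2\lesssim\epsilon^2(n\rho+\log 2M)$. Hence $\mathbb E\max_k|U_k|\le\tau^2+\tau\sqrt{2\log2M}\le1/2$. ∎

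## A.3. Empirical Norms

**Lemma 12.** *Let $|f_1|,\dots,|f_M|\le1$ with $\log M\lesssim\log n$. With probability at least $1/2$, every $f=\sum_kc_kf_k$ satisfies*
$$\sum_if(z_i)^2\lesssim n\|f\|_2^2+\|c\|_1^2\log^3n .$$

*Proof.* Let $\Delta$ range over $2^{-1},\dots,2^{-J}$, where $J=\lceil\log_2n\rceil$. Let $\mathcal G_\Delta$ be the set of averages of $\lceil32\Delta^{-2}\log 8n\rceil$ members of $\{\pm f_k\}$. Then $\log|\mathcal G_\Delta|\lesssim\Delta^{-2}\log^2n$. By the binomial tail bound and a union bound, with probability at least $1/2$,
$$\#\{i:|g(z_i)|>\tfrac34\Delta\}\le2n\,\lambda(|g|>\tfrac34\Delta)+C\Delta^{-2}\log^2n$$
for all $\Delta$ and all $g\in\mathcal G_\Delta$. Fix such a design, and assume $\|c\|_1=1$ by homogeneity.

Draw $g\in\mathcal G_\Delta$ by sampling the terms $\mathrm{sign}(c_k)f_k$ independently with probabilities $|c_k|$. By Hoeffding's inequality, $|g(z)-f(z)|>\Delta/4$ has probability at most $1/(4n)$ at each $z$. So some $g$ is within $\Delta/4$ of $f$ at all design points and outside a set of volume $1/n$. It follows that
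$$\#\{i:|f(z_i)|>\Delta\}\le2n\,\lambda(|f|>\Delta/2)+2+C\Delta^{-2}\log^2n .$$
To conclude, use $f^2\le4^{-J}+\sum_\Delta4\Delta^2\mathbb 1\{|f|>\Delta\}$ and $\sum_\Delta\Delta^2\lambda(|f|>\Delta/2)\lesssim\|f\|_2^2$. ∎

# B. Proofs for Section 3

## B.1. Proof of Theorem 3

Clearly $\mathcal R_{\rm lin}\ge\mathcal R^*$. For the converse, fix any algorithm and replace its response by a uniform point of the $\eta$-cell containing it. By equicontinuity, this changes the regret by an amount that vanishes uniformly as $\eta\to0$. The response now has a density $\pi(y\mid x,z^n,r^\dagger)\le D:=\eta^{-d_Y}$.

For each candidate $y$, draw $\omega$ uniformly from $\delta\mathbb Z^n\cap[-A,A]^n$ and $U$ uniformly from $[-\delta/2,\delta/2)^n$. Mark the candidate with probability $\pi(y\mid x,z^n,\omega+U)/D$. Given $(\omega,U)$, it is marked with probability $1/D$, and if marked it has law $\pi(\cdot\mid x,z^n,\omega+U)$.

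Give marked candidates the score $\langle\omega,r^\dagger\rangle-\|\omega\|_2^2/2$ and the others the score $-1$. This is a linear estimator.

With probability tending to one as $N\to\infty$, every lattice point occurs in a marked candidate. The point $\omega=0$ has score zero, so BoN then returns the first marked candidate whose lattice point is nearest to $r^\dagger$. Its $U$ is still uniform. The procedure therefore runs the given algorithm on labels that have been rounded and dithered.

Without truncation, the density of these labels is the Gaussian density averaged over lattice cells. As $\delta\to0$ and $A\to\infty$, their law converges to that of $r^\dagger$ in total variation, uniformly over means in $[-1,1]^n$. The regret is bounded, so it also converges uniformly. ∎

## B.2. Proof of Theorem 4

**Upper bound.** Let $\epsilon=\max\{N^{-1/\gamma},(\log n/n)^{\widetilde s/(2\widetilde s+d)}\}$ and $h\simeq\epsilon^{1/\widetilde s}$. Use the first $N_1=\lfloor\epsilon^{-\gamma}\rfloor$ candidates and the estimator
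$$\widehat r(z)=\frac1n\sum_i\Pi_h(z,z_i)\,r_i^\dagger .$$
Each $(x,y^{(l)})$ is uniform on $\Omega$. By (4), the largest bias among the candidates has expectation $\lesssim N_1^{1/p}h^s$. Combining this with (5) and (7), the regret is
$$\lesssim N_1^{-1/\gamma}+N_1^{1/p}h^s+\sqrt{\log n/(nh^d)}\lesssim\epsilon .$$

**Lower bounds.** Take the rewards of Lemma 10 with independent signs. Lemma 11 applies with $\rho=2h^d$ and $\epsilon=c\,n^{-\widetilde s/(2\widetilde s+d)}/\log n$. The regret at central prompts is then at least $\epsilon/2$.

Next take $\epsilon=cN^{-1/\gamma}$. The responses with positive reward have volume $\lesssim\epsilon^\gamma$, which is at most $1/(2N)$ for small $c$. With probability at least $1/2$ no candidate has positive reward, so the regret is $\gtrsim\epsilon$. ∎

## B.3. Proof of Lemma 5

Put $\widehat V(\omega)=\frac1n\sum_ik_\omega(z_i)r_i^\dagger$.

**(i)** Given a candidate $y^{(l)}$, draw $\omega_l=\omega$ with probability $\pi_\omega(y^{(l)}\mid x)/|\mathcal W|$. These probabilities sum to one by hypothesis. Assign the score $\widehat V(\omega_l)$, which is linear in the labels.

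By Bayes' rule, the $\omega_l$ are i.i.d. uniform and independent of $x\in I$ and of the data. Given them, $y^{(l)}\sim\pi_{\omega_l}(\cdot\mid x)$. The winning index $\widehat l$ depends only on the $\omega_l$ and the data. Conditionally on these, the expected reward is therefore
$$V(\omega_{\widehat l})\ge\max_lV(\omega_l)-2\max_l|\widehat V(\omega_l)-V(\omega_l)| .$$
With probability at least $1-1/n$, some $\omega_l$ has regret $\lesssim\epsilon$. Now apply (5).

**(ii)** Let $\widehat\omega$ maximize $\widehat V$, and let the score be the indicator of the support of $\pi_{\widehat\omega}(\cdot\mid x)$. Some candidate lies in this support with probability at least $1-1/n$, and BoN then samples from $\pi_{\widehat\omega}$. Apply (5) with $M=|\mathcal W|$. ∎

# C. Proof for Section 4

*Proof of Theorem 6.* Condition on the design, prompt, candidates and seeds. They are independent of $r^\circ$ and of the noise.

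The scores are affine in $r^\dagger/\sigma=\theta+G$, where $G\sim\mathcal N(0,I_n)$. Candidate $l$ is thus selected with probability $Q_l(\theta+G)$, where $Q_l:\mathbb R^n\to[0,1]$ is log-concave and $\sum_lQ_l=1$. Put $P_l(\theta)=\mathbb E_GQ_l(\theta+G)$ and $p_l=P_l(0)$. If $p_l=0$, then $P_l\equiv0$ and we discard $l$.

**The tangent bound.** Convolutions of log-concave functions are log-concave (Prékopa, 1973). Hence $\log P_l$ is smooth and concave. Its gradient at zero is $m_l=\mathbb E[GQ_l(G)]/p_l$, which proves the first part of (3).

Jensen's inequality under the density $Q_l/p_l$ gives
$$e^{\|m_l\|_2^2}\le\frac{\mathbb E[e^{\langle m_l,G\rangle}Q_l(G)]}{p_l}\le\frac{e^{\|m_l\|_2^2/2}}{p_l},$$
which proves the second part.

**Summing over candidates.** Let $T_l=\mathbb E[\mathbb 1\{r^\circ(x,y^{(l)})>0\}P_l(\theta)]$, with the expectation over the prior.

If $p_l\ge e^{-\Lambda}$, take $w=2m_l$, so that $\|w\|_2^2\le8\Lambda$. Use $P_l\le1$ on $E_w^c$, and use (3) with Cauchy–Schwarz on $E_w$. This gives
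$$T_l\le\frac1{20N}+p_l\sqrt{\frac12\cdot\frac54}.$$

If $p_l<e^{-\Lambda}$, take $t=\Lambda/\log(1/p_l)<1$ and $w=tm_l$, so that $\|w\|_2^2\le2\Lambda$. Then $P_l\le P_l^t\le e^{-\Lambda}e^{\langle w,\theta\rangle}$, and
$$T_l\le\frac1{20N}+\frac54\cdot\frac1{20N}.$$

Since $\sum_lp_l\le1$, we obtain $\sum_lT_l\le\sqrt{5/8}+9/80<10/11$. ∎

**Remark.** The argument also covers the exact KL- and $\chi^2$-regularized policies $\widehat\pi$ on $\Omega_Y$. For these, $Q_y=\min\{1,\widehat\pi(y\mid x)/N\}$ is log-concave in the labels, and we replace $\sum_l$ by $N\int\mathrm dy$. The bound becomes $10/11$ plus the expected $\widehat\pi$-mass of $\{\widehat\pi/\pi_{\rm ref}>N\}$.

# D. Proofs for Section 5

## D.1. Proof of Theorem 7

Put $m=d_Y-1$ and $\mathcal U=(h\mathbb Z)^m\cap[0,1)^m$.

**Upper bounds.** Let
$$\epsilon=C\log^2n\,\Big(n^{-\frac s{2s+d_X+1}}+N^{-s}+(nN)^{-\frac s{2s+d+1}}\Big),$$
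which we may assume is less than one. Choose a dyadic $h$ with $h^s\simeq\epsilon$, and let $\ell\in[h,1]$ be dyadic.

We apply Lemma 5 on each $h$-cell $I$ of $\Omega_X$. A seed is a triple $(\bar u,H,b)$, where $\bar u\in\mathcal U$, $H$ is an $\ell$-cell of $[0,1]^m$, and $0\le b<1/h$ is an integer. Its policy is uniform on the plate
$$\{y:\ y'\in H,\ \ y_1+\bar u^\top y'\in[bh,(b+1)h)\bmod1\}.$$
For each $\bar u$, the plates partition $\Omega_Y$ into sets of volume $h\ell^m$. Hence the policies average to $\pi_{\rm ref}$. Let $k_\omega$ be the uniform density on the product of $I$ and the plate. It has no bias, and $W=h^{-d_X-1}\ell^{-m}$.

Fix $x_0\in I$. A fraction $\gtrsim(h/\ell)^m$ of $\mathcal U$ satisfies $\|\bar u-u\|_\infty\le h/\ell$. By periodicity, for each such $\bar u$ and each $H$, some plate contains a maximizer of $r^\circ(x_0,\cdot)$. On that plate, $y_1+u^\top y'$ varies by at most $(m+1)h$ modulo one, so its regret on $I$ is $\lesssim h^s$. We may thus take $\alpha\simeq h(h/\ell)^m$.

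Choose the largest $\ell$ with $\lceil\alpha^{-1}\log n\rceil\le N$. The value $\ell=h$ qualifies because of the term $N^{-s}$. Either $\ell=1$ or $\ell^m\gtrsim Nh^{m+1}/\log n$. In both cases, the definition of $\epsilon$ gives $W\log n\lesssim n\epsilon^2$, and Lemma 5(i) yields regret $\lesssim\epsilon$.

For the nonlinear estimator, keep only the first term of $\epsilon$ and use Lemma 5(ii) with $\ell=1$. It needs $N\ge(\log n)/h$.

**Lower bounds for all procedures.** Use (8) with the one-dimensional response $y_1$, with $k=1$ and $\epsilon=ch^s$. These rewards lie in $\mathcal F_{\rm dir}$. Lemma 11 with $\rho=2h^{d_X+1}$ gives the lower bound on $\mathcal R^*$. Taking $h=1/(2N)$ gives the term $N^{-s}$, as in Appendix B.2.

**The prior for linear estimators.** It remains to obtain the last term. We may assume $N\le n^{d_Y}$, since otherwise that term is dominated by the first. Then $\Lambda\lesssim\log n$.

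Let $\zeta$ be the $m$-th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\zeta|\le1$. It takes both signs, and its Fourier transform satisfies $|\widehat\zeta(t)|\lesssim\min\{|t|^m,|t|^{-1}\}$. With $\epsilon=ch^s$, define
$$\zeta_{u,b}(y)=\sum_{j\in\mathbb Z}\zeta\Big(\frac{y_1+u^\top y'+j}h-b\Big),\qquad f_{a,u,b}(x,y)=\epsilon\,\beta_a(x)\,\zeta_{u,b}(y).$$
Let $r^\circ=\sum_a\varsigma_af_{a,u,b_a}$. Here $u\in\mathcal U$, the shifts $b_a\in\{0,\dots,1/h-1\}$ and the signs $\varsigma_a$ are independent and uniform.

This prior is symmetric and is supported on $\mathcal F_{\rm dir}$ for small $c$. Moreover, $r^*(x)\gtrsim\epsilon$ at central prompts.

**Almost orthogonality.** We claim that
$$\Big\|\sum_{u,b}c_{u,b}\zeta_{u,b}\Big\|_2^2\lesssim h\|c\|_2^2.\tag{9}$$
Put $C_u(j)=\sum_bc_{u,b}e^{-2\pi\mathrm ijbh}$. The $j$-th Fourier coefficient of the sum in the variable $y_1$ is
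$$h\,\widehat\zeta(jh)\sum_uC_u(j)\,e^{2\pi\mathrm ij\,u^\top y'},$$
which vanishes for $j=0$.

For $j\ne0$, these exponentials in $y'$ are orthogonal on a cube of side $\lceil|j|h\rceil/(|j|h)\in[1,1+1/(|j|h)]$. The left side of (9) is therefore at most
$$h^2\sum_{j\ne0}|\widehat\zeta(jh)|^2\Big(1+\frac1{|j|h}\Big)^m\sum_u|C_u(j)|^2\lesssim h^2\sum_j\frac{\sum_u|C_u(j)|^2}{1+(jh)^2}.$$
The numerator has period $1/h$ in $j$, and its sum over one period is $\|c\|_2^2/h$. This proves (9).

**Blindness.** Choose $h\simeq(nN\log n)^{-1/(2s+d+1)}$ with a small constant. By Lemma 12 and (9), the following holds with probability at least $1/2$. For every $a$ and every $f=\sum_{u,b}c_{u,b}f_{a,u,b}$,
$$\sum_if(z_i)^2\le A\|c\|_2^2+\tfrac12t^2\|c\|_1^2,\qquad A=Cn\epsilon^2h^{d_X+1},\quad t^2=C\epsilon^2\log^3n.\tag{10}$$
Fix such a design and a vector $w$ with $\|w\|_2^2\le8\Lambda$. Let $w_a$ be its restriction to the samples in prompt cell $a$. Put $\alpha_{a,u,b}=\sum_iw_if_{a,u,b}(z_i)$, and call this coefficient *large* if its absolute value exceeds $t\|w_a\|_2$.

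For fixed $a$ with $w_a\ne0$, let $c$ be the vector of large coefficients and $f$ the corresponding function. Then $\|c\|_2^2=\sum_iw_if(z_i)$ and $\|c\|_1\le\|c\|_2^2/(t\|w_a\|_2)$. Cauchy–Schwarz and (10) give
$$\|c\|_2^4\le A\|w_a\|_2^2\|c\|_2^2+\tfrac12\|c\|_2^4 ,$$
so $\|c\|_2^2\le2A\|w_a\|_2^2$.

Split $\sigma\langle w,\theta\rangle=\sum_a\varsigma_a\alpha_{a,u,b_a}$ into the sum $L$ of large terms and the remainder $S$. Each pair $(u,b_a)$ is uniform over $h^{-d_Y}$ values, so
$$\mathbb EL^2\le2Ah^{d_Y}\|w\|_2^2\lesssim\Lambda nh^{2s+d+1}.$$
By Chebyshev's inequality and the choice of $h$, the event $E_w=\{|L|\le\sigma/10\}$ fails with probability at most $1/(20N)$.

Averaging over the signs gives $\mathbb Ee^{S/\sigma}\le\exp(4\Lambda t^2/\sigma^2)=1+o(1)$. Hence
$$\mathbb E[\mathbb 1_{E_w}e^{\langle w,\theta\rangle}]\le e^{1/10}(1+o(1))\le5/4 .$$
The design is blind, and Theorem 6 gives regret $\gtrsim\epsilon\simeq(nN\log n)^{-s/(2s+d+1)}$. ∎

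## D.2. Proof of Theorem 8

**Upper bounds.** Let $C_0$ be a large constant. If $\log N\le C_0\log n$, the bound follows from Theorem 4 with $p=q=\infty$. Otherwise, put
$$\epsilon=\log^2n\,\Big(n^{-\frac s{2s+d_Y}}+n^{-\frac s{(2+\gamma)s+d_X}}+(n\log N)^{-\frac s{2s+d}}\Big),$$
and choose a dyadic $h$ with $h^s\simeq\epsilon$. Let $K$ be the largest power of two with
$$K\le\min\Big\{h^{-d_X},\ c_0\epsilon^\gamma h^{-d_Y},\ \frac{\log N}{C_0\log n}\Big\}.$$
All three entries are at least one. The three terms of $\epsilon$ ensure that $nK\epsilon^2h^d\gtrsim\log n$.

The rewards are uniformly Hölder continuous of some positive order. So there is a dyadic $h'\in[n^{-C},h]$ such that every $r^\circ(x,\cdot)$ varies by at most $\epsilon$ on each $h'$-cell. Call $G\subset\Omega_Y$ a *menu* if it is a union of $K$ $h'$-cells that lie in distinct $h$-cells.

Partition $\Omega_X$ into blocks of $K$ $h$-cells. We apply Lemma 5 on each block $I$. A seed consists of two menus $G_+,G_-$ and one polynomial for each cell of $I$. The polynomials come from an $\epsilon$-net, in the supremum norm, of those with coordinate degree at most $\lfloor s\rfloor$ that are bounded on the cell by a large constant. The policy is uniform on $G_+$ where the polynomial is nonnegative, and on $G_-$ elsewhere.

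We have $\log|\mathcal W|\lesssim K\log n$, and the policies average to $\pi_{\rm ref}$ by symmetry.

Let $\varpi_\omega$ be the joint density of a uniform prompt in $I$ and its response, and put $k_\omega=\Pi_h\varpi_\omega$. Each $h$-cell of $\Omega$ has $\varpi_\omega$-mass at most $K^{-2}$. Hence $\|k_\omega\|_1\lesssim1$ and $W\lesssim K^{-2}h^{-d}$. Since $\int k_\omega r^\circ=\int\varpi_\omega\Pi_hr^\circ$, the bias is $\lesssim\epsilon$ by (4).

We now find a good seed. Consider the prompts for which $g(x,\cdot)$ is nondecreasing. Their sets $S_\epsilon(x)$ are upper level sets of $\psi$, so they are nested. The finite collections of $h'$-cells that meet these sets are nested as well.

By (1), the smallest collection has volume at least $c_0\epsilon^\gamma\ge Kh^{d_Y}$, so it contains a menu $G_+$. Then $G_+\subseteq S_{2\epsilon}(x)$ for all these prompts. Define $G_-$ in the same way for the remaining prompts, choosing a menu arbitrarily if one type does not occur.

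At every prompt, the better of the two menus has regret at most $2\epsilon$. The difference between the averages of $\Pi_hr^\circ(x,\cdot)$ over $G_+$ and $G_-$ is a bounded polynomial on each prompt cell. By (4), its nearest net element selects a menu with regret $\lesssim\epsilon$.

Apply Lemma 5(i) with $\alpha=1/|\mathcal W|$. For large $C_0$ it uses at most $N$ candidates, and the regret is
$$\lesssim\epsilon+\sqrt{\frac{K\log n}{nK^2h^d}}\lesssim\epsilon .$$
For the nonlinear estimator, omit the third term of $\epsilon$ and the third constraint on $K$, and use Lemma 5(ii). Menus have volume at least $n^{-Cd_Y}$, so polynomially many candidates suffice.

**Lower bounds for all procedures.** Use Lemma 10 with $p=q=\infty$ and signs $\varsigma_{aj}=\varsigma_a\varsigma_j'$. Each reward is a function of $x$ times a function of $y$, so it lies in $\mathcal F_{\rm att}$.

Fixing all $\varsigma'_j=1$, Lemma 11 applies with $\rho\simeq h^{d_X}\epsilon^\gamma$. Fixing all $\varsigma_a=1$, it applies with $\rho=2h^{d_Y}$. These give the two terms of $\mathcal R^*$, up to a factor $\log n$. The term $N^{-1/\gamma}$ follows as in Appendix B.2.

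**Lower bound for linear estimators.** Assume $\log N\le n^{2s/d}$. Let all $\varsigma_a$ and $\varsigma_j'$ be independent and uniform, and take
$$\epsilon=c\,(\log n)^{-1/2}(n\Lambda)^{-s/(2s+d)} .$$
By (6), with probability at least $1/2$, the support of every $f_{aj}$ contains at most $B\lesssim nh^d+\log n$ design points. Fix such a design.

For $\|w\|_2^2\le8\Lambda$, write $\langle w,\theta\rangle=\varsigma^\top M\varsigma'$ with $M_{aj}=\sigma^{-1}\sum_iw_if_{aj}(z_i)$. The supports are disjoint, so
$$\|M\|_F^2\le8\Lambda\epsilon^2B/\sigma^2\lesssim\Lambda n\epsilon^{2+d/s}+\Lambda\epsilon^2\log n .$$
Both terms are $\lesssim c^2$, where the second uses $\Lambda\lesssim n^{2s/d}$. For small $c$, we thus have $\|M\|_F^2\le9/25$.

Let $G$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$ twice,
$$\mathbb Ee^{\varsigma^\top M\varsigma'}\le\mathbb Ee^{G^\top M\varsigma'}\le\mathbb Ee^{\|M^\top G\|_2^2/2}=\det(I-MM^\top)^{-1/2}\le(1-\|M\|_F^2)^{-1/2}\le\frac54 .$$
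The design is blind, with $E_w$ the whole space. The prior is symmetric, so Theorem 6 gives regret $\gtrsim\epsilon$.

Finally, if $\log N>n^{2s/d}$, the last term in the theorem is at most $n^{-s/d}$. When $d_X\le2s$ or $d_Y\le(2+\gamma)s$, this is dominated by one of the two terms of $\mathcal R^*$. ∎

## D.3. Proof of Corollary 9

The rewards in the preceding prior have the form $g(\phi(x),\psi(y))$ with
$$\phi=\epsilon\sum_a\varsigma_a\beta_a,\qquad\psi=\epsilon\sum_j\varsigma_j'(\beta'_{2j-1}-\beta'_{2j}),\qquad g(t,t')=\epsilon\,[t/\epsilon]\,[t'/\epsilon],$$
where $[\cdot]$ denotes clipping to $[-1,1]$. We have $\gamma<2\le d_Y/s$, so Lemma 10 applies. If its constant $c$ is small, these rewards lie in $\mathcal F_{\rm tow}$. Hence
$$\mathcal R_{\rm lin}\gtrsim(\log n)^{-1/2}(n\log2N)^{-s/(2s+d)}\qquad\text{for }\log N\le n^{2s/d}.$$

For the network, we use Theorem 1 of Schmidt-Hieber (2020). It covers a Lipschitz function of two variables composed with $s$-Hölder functions of at most $d/2$ variables each. For such rewards, least squares over a suitable class of sparse ReLU networks satisfies
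$$\mathbb E\|\widehat r-r^\circ\|_2^2\lesssim\big(n^{-4s/(4s+d)}+n^{-1/2}\big)\log^3n=:\mathcal E^2 .$$
The first term dominates because $d\ge4s$.

By (7), the regret of BoN is $\lesssim N^{-1/\gamma}+\sqrt N\,\mathcal E$. Taking $N=\lceil\mathcal E^{-2\gamma/(2+\gamma)}\rceil\le n$ gives the stated rate. Its exponent exceeds $s/(2s+d)$ exactly when $\gamma<2d/(4s+d)$. The separation therefore holds for all sufficiently small $c>0$. ∎
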